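# How far can a small perturbation lower the handicap of a $P_0$-matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

The iteration bound of the smoothing algorithm for $P_*(\kappa)$-LCP is polynomial in $\kappa$ and $1/\epsilon$, and an approximate solution tolerates a small change of the matrix. We ask how far such a change can lower $\kappa$. Let $M$ be a $P_0$-matrix of spectral norm at most one, and let $\nu$ be the largest algebraic multiplicity of the eigenvalue zero in a principal submatrix. Then $M+\epsilon I$ has handicap $O(\epsilon^{-2\nu})$, with a constant depending on $M$. We show that in the worst case no other perturbation improves this exponent, even if it is followed by an optimal diagonal scaling. For each $\nu\ge1$ we construct such an $M$, of order $3\nu+1$, for which every matrix within distance $\epsilon\le1/16$ has $1+4\kappa\ge(16\epsilon)^{-2\nu}$ under all positive diagonal scalings. For limits of $n\times n$ matrices that can be scaled to be monotone, we show that the worst-case exponent of the unscaled handicap is exactly $n-1$, half of that given by $M+\epsilon I$.

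## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for $(x,y)$ with
$$y=Mx+q,\qquad (x,y)\ge(0,0),\qquad x_iy_i=0\quad(i=1,\dots,n).$$
For a matrix $A$ and a vector $\xi$, let $\Sigma_+$ be the sum of the positive products $\xi_i[A\xi]_i$, and let $\Sigma_-$ be the sum of the absolute values of the negative ones. The matrix $A$ belongs to $P_*(\kappa)$, $\kappa\ge0$, if
$$\Sigma_-\le(1+4\kappa)\Sigma_+\qquad\text{for all }\xi.\tag{1.1}$$
The least such $\kappa$ is the *handicap* of $A$. We write $K(A)$ for the corresponding value of $1+4\kappa$, and put $K(A)=\infty$ if no such $\kappa$ exists. Its optimized version [ENV26] is
$$K^*(A):=\inf\{K(WA): W\text{ positive diagonal}\}.$$
This also covers column scalings, since $K(DAD)=K(A)$ for every nonsingular diagonal $D$.

The smoothing algorithm of [HIY00] applies Newton's method to the CHKS function
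$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+4\mu^2}.$$
The paper [S] extends it to $P_*(\kappa)$-LCP with a feasible interior point. The resulting bound is polynomial in $\kappa$, $n$, $1/\epsilon$ and a quantity depending on the problem and the initial point. It is also observed there that the algorithm can be applied to $P_0$-matrices, that is, matrices with nonnegative principal minors. Their handicap may be infinite. We work under the following normalization.

**Condition 1.1.** *$M$ is a $P_0$-matrix of order $n\ge2$, and its spectral norm satisfies $\|M\|\le1$.*

If $\|A-M\|\le\epsilon$ and $x$ solves LCP$(q,A)$, then the vector with components $\phi(0,x_i,[Mx+q]_i)$ has norm at most $2\epsilon\|x\|$. This suggests replacing $M$ by its best neighbor, so we define
$$K_\epsilon(M):=\inf_{\|A-M\|\le\epsilon}K(A),\qquad K^*_\epsilon(M):=\inf_{\|A-M\|\le\epsilon}K^*(A).$$
How large can these numbers be under Condition 1.1? If they were polynomial in $n$ and $1/\epsilon$, the explicit power of $\kappa$ in [S] could be absorbed into factors that the bound already contains.

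The closest earlier work concerns unperturbed matrices. De Klerk and E.-Nagy [dKEN11] showed that the Csizmadia matrix $C=I-U^T$ has exponential handicap, where $U$ has ones above the diagonal and zeros elsewhere. However, $K^*(C)=1$. E.-Nagy and Végh [ENV26] bounded the handicap of a sufficient matrix in terms of its encoding length, gave an algorithm polynomial in $K^*$ and the input size, and showed that $K^*$ is unbounded on sufficient matrices of order three. Ma, Végh and Vladu [MVV26] reduced the dependence of interior point methods on $\kappa$ from linear [KMNY91] to a square root.

A large handicap need not survive a perturbation. The Csizmadia matrix already shows this, because $\|\delta U\|\le2\delta\|C\|$.

**Proposition 1.2.** *For every $n$ and $0<\delta\le1$, the matrix $A=C+\delta U$ belongs to $P_*(\delta^{-2})$.*

*Proof:* Put $s=\sum_i\xi_i$. Then
$$\xi^TA\xi=\|\xi\|^2-\tfrac{1-\delta}2(s^2-\|\xi\|^2)\ge-s^2/2.$$
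We may assume $s>0$. With $\sigma_i:=\xi_1+\dots+\xi_i-\delta s/(1+\delta)$ we have
$$[A\xi]_i=(1-\delta)\xi_i-(1+\delta)\sigma_{i-1},\qquad \sigma_0\le-\delta s/2,\qquad \sigma_n>0.$$
If $\sigma_{i-1}<0<\xi_i$, then $\xi_i[A\xi]_i\ge(\sigma_i-\sigma_{i-1})|\sigma_{i-1}|$. The corresponding intervals $[\sigma_{i-1},\sigma_i]$ cover $[\sigma_0,0)$, so $\Sigma_+\ge\int_{\sigma_0}^0|t|\,dt\ge\delta^2s^2/8$. Hence $\xi^TA\xi+4\delta^{-2}\Sigma_+\ge0$. ∎

Nevertheless, $K_\epsilon$ and $K_\epsilon^*$ have no polynomial bound. Theorem 4.3 shows that the worst case of each is $\exp\Theta(n\log(1/\epsilon))$, uniformly for $n\ge4$ and $\epsilon\le1/32$. It also gives the two exact exponents stated in the abstract. Corollary 4.4 shows that the obstruction appears in the Newton matrices of the smoothing algorithm at well-scaled central points. We know of no earlier exponential lower bound for the handicap that holds on a whole ball of fixed relative radius.

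We use the following notation. Vector norms are Euclidean and matrix norms are spectral. $A_S$ is the principal submatrix on the index set $S$, with $\det A_\emptyset=1$. The matrix $A(u|v)$ is obtained by deleting row $u$ and column $v$. Diagonal matrices $D,W,Z$ have entries $d_i,w_i,z_i$, and $|Z|$ has entries $|z_i|$. We denote by $\nu(M)$ the largest algebraic multiplicity of the eigenvalue zero among the matrices $M_S$.

Finally, $\mathcal H$ is the class, studied in [dKEN11], of matrices $M$ such that $WM$ is monotone for some positive diagonal $W$. Its closure $\overline{\mathcal H}$ consists of $P_0$-matrices. It contains all triangular $P_0$-matrices, because a diagonal similarity makes the off-diagonal part of a triangular matrix arbitrarily small.

## 2 Two families of $P_0$-matrices

We shall use the expansion
$$\det(A+D)=\sum_S\det A_S\prod_{i\notin S}d_i\tag{2.1}$$
and the following standard facts (see [FP66, KMNY91]).

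- $A$ is a $P_0$-matrix if and only if $A+D$ is nonsingular for every positive diagonal $D$.
- If $K(A)<\infty$, then $A$ is a $P_0$-matrix.
- $K(A_S)\le K(A)$ for every nonempty $S$.

For a $P_0$-matrix $M$, no cancellation occurs when (2.1) is applied to $M_S+tI$. Therefore
$$\nu(M)=\max_S\ \min\{|S\setminus S'| : S'\subseteq S,\ \det M_{S'}>0\}.\tag{2.2}$$

For integers $u<v$, the *chain* $T[u,v]$ is the lower triangular matrix indexed by $u,\dots,v$ whose nonzero entries are
$$T_{i+1,i}=1,\qquad T_{i+2,i}=1\ \ (i\text{ odd}),\qquad T_{ii}=\tfrac12\ \ (i\text{ even}).$$
Equivalently, each even $j\in[u,v]$ contributes the block
$$\begin{pmatrix}1&1/2\\1&1\end{pmatrix}\quad\text{in rows }j,j+1\text{ and columns }j-1,j,\tag{2.3}$$
truncated if $j$ is an endpoint. Different blocks share no row or column, so $\|T[u,v]\|\le2$.

A chain can be scaled to be nearly diagonal. To prevent this, we run two chains in opposite directions through the same even coordinates. For $m\ge1$, the *ladder* $L_m$ has order $3m+1$ and acts on vectors $x$ with coordinates $f_0,\dots,f_m$, $a_1,\dots,a_m$, $b_1,\dots,b_m$. With the convention $a_0=b_{m+1}=0$, it is defined by
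$$\begin{aligned}
[L_mx]_{f_l}&=a_l+\tfrac12f_l+b_{l+1}&&(0\le l\le m),\\
[L_mx]_{a_{l+1}}&=a_l+f_l-b_{l+1}&&(0\le l<m),\\
[L_mx]_{b_l}&=a_l-f_l-b_{l+1}&&(0<l\le m).
\end{aligned}\tag{2.4}$$

**Proposition 2.1.**

(i) *$L_m$ is a $P_0$-matrix and $\|L_m\|\le2$.*

(ii) *$\nu(L_m)=m$.*

(iii) *The principal submatrix on $f_0,a_1,f_1,\dots,a_m,f_m$ is $T[0,2m]$. The one on $f_m,b_m,f_{m-1},\dots,b_1,f_0$ becomes $T[0,2m]$ after a diagonal similarity with entries $\pm1$.*

*Proof:* (i): The triples $(a_l,f_l,b_{l+1})$ are disjoint, and
$$(a+b+f/2)^2+(a-b+f)^2+(a-b-f)^2\le4(a^2+b^2+f^2).$$
This gives the norm bound.

Suppose $(L_m+D)x=0$ with $D$ positive diagonal. The rows $f_l$ give $f_l=-t_l(a_l+b_{l+1})$ with $t_l>0$. The other rows then read
$$a_{l+1}=\alpha_l\{(1+t_l)b_{l+1}-(1-t_l)a_l\}\qquad(0\le l<m),\tag{2.5}$$
$$b_l=\beta_l\{(1-t_l)b_{l+1}-(1+t_l)a_l\}\qquad(0<l\le m),\tag{2.6}$$
with $\alpha_l,\beta_l>0$.

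We claim that $a_l=\lambda_lb_{l+1}$ with $|\lambda_l|<1$ for $0\le l\le m$. For $l=0$ take $\lambda_0=0$. If the claim holds for $l-1$, then (2.5) gives $a_l=\rho b_l$ with $\rho>0$. Substituting (2.6) proves the claim for $l$, with
$$\lambda_l=\frac{\rho\beta_l(1-t_l)}{1+\rho\beta_l(1+t_l)}.$$
Now $b_{m+1}=0$ implies $a_m=f_m=b_m=0$, and downward induction gives $x=0$. Thus $L_m+D$ is nonsingular.

(ii): The submatrix on $a_1,\dots,a_m$ is nilpotent, so $\nu(L_m)\ge m$.

For the converse, fix $S$, and call the pair $\{a_l,b_l\}$ *full* if it is contained in $S$. Remove from $S$ the members of all pairs that are not full. From each maximal run of $k$ consecutive full pairs, also remove the second pair, the fourth pair, and so on. This takes $2\lfloor k/2\rfloor\le k$ elements from the run, so at most $m$ elements are removed in total.

The remaining set $S'$ contains no two consecutive pairs. Take a null vector of $(L_m)_{S'}$, extended by zeros, and a remaining pair $\{a_l,b_l\}$. Row $a_l$ gives $f_{l-1}=b_l$. Either $f_{l-1}\notin S'$, or its row gives $f_{l-1}=-2b_l$. In both cases $f_{l-1}=b_l=0$. Likewise $f_l=a_l=0$. The remaining $f$-coordinates vanish by their own rows. So $(L_m)_{S'}$ is nonsingular, and (2.2) applies.

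(iii): The first assertion is read off from (2.4). For the second, multiply the coordinates $f_l$ and $b_{l+1}$ by $(-1)^l$. ∎

## 3 Some basic results

We first relate the handicap to the matrices $(A+D)^{-1}$. Part (i) below is a weighted form of the usual estimate of the Newton direction (cf. [KMNY91] and Proposition 3.3 of [S]). Theorem 1.1 of [MVV26] gives an exact version of part (ii). We include the short proofs.

**Proposition 3.1.**

(i) *Let $W,D$ be positive diagonal, $K(WA)<\infty$ and $u\ne v$. Then*
$$4d_ud_v\,[(A+D)^{-1}]_{vu}^2\le K(WA)\,w_u/w_v.$$

(ii) *If $A$ is a $P_0$-matrix with no zero row, then*
$$K(A)\le4\sup_D\|D^{1/2}(A+D)^{-1}D^{1/2}\|^2,$$
*where $D$ ranges over the positive diagonal matrices.*

*Proof:* (i): Let $\xi$ be column $u$ of $(A+D)^{-1}$. Then $\xi_i[A\xi]_i=-d_i\xi_i^2$ for $i\ne u$, while $\xi_u[A\xi]_u=\xi_u-d_u\xi_u^2\le1/(4d_u)$. Inequality (1.1) for $WA$ gives $w_vd_v\xi_v^2\le K(WA)w_u/(4d_u)$.

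(ii): By continuity it suffices to verify (1.1) when all products $\xi_i[A\xi]_i$ are nonzero. Put $d_i=|[A\xi]_i/\xi_i|$ and $h=D^{-1/2}(A+D)\xi$. Then $\|h\|^2=4\Sigma_+$, and
$$\|D^{1/2}(A+D)^{-1}D^{1/2}h\|^2=\|D^{1/2}\xi\|^2=\Sigma_++\Sigma_-.\qquad∎$$

Part (i) compares a cofactor of $A+D$ with the determinant of the same matrix. The key step is to evaluate the two at different diagonals.

**Proposition 3.2.** *Let $W$ be positive diagonal, $K(WA)<\infty$ and $u\ne v$. Let $Z$ be a real diagonal matrix with $z_u,z_v>0$, whose other entries have arbitrary signs. Then*
$$4z_uz_v\,\{\det(A+Z)(u|v)\}^2\le K(WA)\,\frac{w_u}{w_v}\,\{\det(A+|Z|)\}^2.\tag{3.1}$$

*Proof:* Fix $z_u,z_v$ and put $G:=\{K(WA)w_u/(4z_uz_vw_v)\}^{1/2}$. Both $p:=\det(A+Z)$ and $c:=\det(A+Z)(u|v)$ are multi-affine polynomials in the other entries of $Z$. By Cramer's rule and (i) of Proposition 3.1, $Gp\pm c\ge0$ on the positive orthant.

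A multi-affine polynomial that is nonnegative on the positive orthant has nonnegative coefficients. To see this for a given monomial, let the variables outside it tend to zero, and then let those in it tend to infinity. Hence each coefficient of $c$ is at most $G$ times the corresponding coefficient of $p$ in absolute value. It follows that $|c(Z)|\le Gp(|Z|)$. ∎

For a chain we can choose $Z$ so that the submatrix on the left of (3.1) is well conditioned, while the matrix on the right loses about half of its rank. Singular values then control both sides under any small perturbation.

**Proposition 3.3.** *Let $0<\eta\le1/8$ and $\|A-T[u,v]\|\le\eta$. Then, for every positive diagonal $W$,*
$$K(WA)\,w_u/w_v\ge(8\eta)^{-(v-u)}.$$

*Proof:* Write $T=T[u,v]$ and assume $K(WA)<\infty$. Let $h$ be the number of even indices strictly between $u$ and $v$, and let $r\in\{0,1,2\}$ be the number of even endpoints. Then $v-u=2h+r$. Define
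$$z_i=\begin{cases}-1/2&i\text{ interior and even},\\0&i\text{ interior and odd},\end{cases}\qquad z_i=\begin{cases}1/2&i\text{ an even endpoint},\\ \eta&i\text{ an odd endpoint}.\end{cases}$$
Thus $4z_uz_v=(2\eta)^{2-r}$.

By (2.3), $(T+Z)(u|v)$ is the direct sum of $h$ blocks $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $r$ blocks $(1)$. The former have singular values $(\sqrt5\pm1)/2$. A perturbation of norm at most $\eta$ moves each singular value by at most $\eta$. Therefore
$$|\det(A+Z)(u|v)|\ge(1-\sqrt5\,\eta+\eta^2)^h(1-\eta)^r\ge\left(\tfrac7{10}\right)^h\left(\tfrac78\right)^r.\tag{3.2}$$

Let $T'$ be obtained from $T$ by adding $1/2$ to each diagonal entry of even index. Every block of $T'$ consists of ones. So $T'$ has $h$ singular values equal to $2$ and $r$ equal to $\sqrt2$, and the other $h+1$ are zero. Since $\|A+|Z|-T'\|\le2\eta$, we get
$$|\det(A+|Z|)|\le(2+2\eta)^h(\sqrt2+2\eta)^r(2\eta)^{h+1}\le\left(\tfrac94\right)^h\left(\tfrac53\right)^r(2\eta)^{h+1}.\tag{3.3}$$

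Substituting (3.2) and (3.3) in (3.1) yields
$$K(WA)\frac{w_u}{w_v}\ge(2\eta)^{-(2h+r)}\left(\tfrac{14}{45}\right)^{2h}\left(\tfrac{21}{40}\right)^{2r}.$$
Both $14/45$ and $(21/40)^2$ exceed $1/4$, which proves the assertion. ∎

## 4 Analysis of the handicap under perturbation

We begin with two upper bounds. The first uses the standard regularization $M+\epsilon I$.

**Lemma 4.1.** *Under Condition 1.1 there is a constant $c(M)$ such that, for $0<\epsilon\le1$,*
$$K(M+\epsilon I)\le\min\{(4/\epsilon)^{2(n-1)},\ c(M)\,\epsilon^{-2\nu(M)}\}.$$

*Proof:* Put $A=M+\epsilon I$ and $P=D^{1/2}(A+D)^{-1}D^{1/2}$, with $D$ positive diagonal. By (2.1), the diagonal entries of $P$ lie in $[0,1]$. If the other entries have absolute value at most $G$ for all $D$, then (ii) of Proposition 3.1 gives
$$K(A)\le4\{1+(n-1)G\}^2.\tag{4.1}$$

For $u\ne v$, row $v$ of $(A+D)(u|v)$ has norm at most $1$, and every other row $k$ has norm at most $1+\epsilon+d_k$. Hadamard's inequality gives
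$$|P_{vu}|\le\frac{\sqrt{d_ud_v}\,\prod_{k\ne u,v}(1+\epsilon+d_k)}{\det(A+D)}.$$

We bound the denominator in two ways. First, $\det(A+D)\ge\prod_k(\epsilon+d_k)$ by (2.1). Since $\sqrt d/(\epsilon+d)\le1/(2\sqrt\epsilon)$, we may take $G=(2/\epsilon)^{n-1}/8$. Then (4.1) gives
$$K(A)\le n^2(2/\epsilon)^{2(n-1)}\le(4/\epsilon)^{2(n-1)}.$$

Second, let $p_0$ be the least positive principal minor of $M$, the empty one included. By (2.1) and (2.2), every principal minor of $A$ is at least $p_0\epsilon^{\nu(M)}$. Hence $\det(A+D)\ge p_0\epsilon^{\nu(M)}\prod_k(1+d_k)$, and we may take $G=2^{n-4}p_0^{-1}\epsilon^{-\nu(M)}$ in (4.1). ∎

On $\overline{\mathcal H}$, an off-diagonal perturbation attains the square root of the first bound.

**Lemma 4.2.** *If $M\in\overline{\mathcal H}$, $\|M\|\le1$ and $0<\epsilon\le1$, then $K_\epsilon(M)\le(4/\epsilon)^{n-1}$.*

*Proof:* After a perturbation of norm at most $\epsilon/3$, we may assume that $\|M\|\le1$ and that $WM$ is monotone for a positive diagonal $W$. Order the indices so that $w_1\ge\dots\ge w_n$. Put $\rho=\epsilon/4$ and define $W'$ by
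$$w'_1=w_1,\qquad w'_{k+1}/w'_k=\max\{w_{k+1}/w_k,\ \rho\}.$$
The numbers $g_k:=w'_k/w_k$ are positive and nondecreasing. Let $A=M+E$, where
$$E_{ij}=\left(\frac{w_j}{w_i}-\frac{w'_j}{w'_i}\right)M_{ji}\quad(i<j),\qquad E_{ij}=0\quad(i\ge j).$$

For $i\le j$ we have $w'_iA_{ij}+w'_jA_{ji}=g_i(w_iM_{ij}+w_jM_{ji})$. Put $g_0=0$, and let $\xi^{(k)}$ be $\xi$ with its first $k-1$ entries replaced by zero. Then
$$\xi^TW'A\xi=\sum_{k=1}^n(g_k-g_{k-1})\,(\xi^{(k)})^TWM\xi^{(k)}\ge0.$$
Thus $w'_n\Sigma_-\le w'_1\Sigma_+$ for the matrix $A$, and $K(A)\le w'_1/w'_n\le\rho^{-(n-1)}$.

It remains to bound $E$. Partition the indices into intervals by cutting after each $k$ with $w_{k+1}/w_k<\rho$. The diagonal blocks of $E$ vanish. For $s\ge1$, its block $(t,t+s)$ is
$$W_t^{-1}(M_{t+s,t})^TW_{t+s}-(W'_t)^{-1}(M_{t+s,t})^TW'_{t+s},$$
where subscripts now denote blocks. Each of the two terms has norm at most $\rho^s$. Summing over the block superdiagonals gives $\|E\|\le2\rho/(1-\rho)\le2\epsilon/3$. ∎

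**Theorem 4.3.** *Let $0<\epsilon\le1/16$.*

(i) *Every $M$ satisfying Condition 1.1 has*
$$K^*_\epsilon(M)\le K_\epsilon(M)\le K(M+\epsilon I)\le c(M)\,\epsilon^{-2\nu(M)}.$$
*For every $m\ge1$, the matrix $M=L_m/2$ satisfies Condition 1.1, has $\nu(M)=m$, and has*
$$K^*_\epsilon(M)\ge(16\epsilon)^{-2m}.$$

(ii) *With suprema over all $M$ of order $n$ satisfying Condition 1.1,*
$$(16\epsilon)^{-2\lfloor(n-1)/3\rfloor}\le\sup K^*_\epsilon(M)\le\sup K_\epsilon(M)\le(4/\epsilon)^{2(n-1)}.$$

(iii) *With suprema over all $M\in\overline{\mathcal H}$ of order $n\ge2$ and norm at most one,*
$$(16\epsilon)^{-(n-1)}\le\sup K_\epsilon(M)\le(4/\epsilon)^{n-1},\qquad \sup K(M+\epsilon I)\ge\tfrac14\epsilon^{-2(n-1)}.$$

*Proof:* The upper bounds are Lemmas 4.1 and 4.2.

(i): Proposition 2.1 gives Condition 1.1 and the value of $\nu$. Let $\|A-L_m/2\|\le\epsilon$ and let $W$ be positive diagonal. Consider the principal submatrices of $2A$ on the two index sets in (iii) of Proposition 2.1. Up to a similarity with entries $\pm1$, each lies within $\eta=2\epsilon$ of $T[0,2m]$. The first runs from $f_0$ to $f_m$, and the second from $f_m$ to $f_0$. Proposition 3.3 therefore gives
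$$K(WA)\frac{w_{f_0}}{w_{f_m}}\ge(16\epsilon)^{-2m},\qquad K(WA)\frac{w_{f_m}}{w_{f_0}}\ge(16\epsilon)^{-2m}.$$
One of the two weight ratios is at most one, so $K(WA)\ge(16\epsilon)^{-2m}$.

(ii): The lower bound is trivial for $n\le3$. Otherwise, take $m=\lfloor(n-1)/3\rfloor$ and pad $L_m/2$ with zero rows and columns.

(iii): The matrix $T[1,n]/2$ lies in $\overline{\mathcal H}$. Proposition 3.3 with $W=I$ and $\eta=2\epsilon$ gives the first lower bound.

For the second, let $M_{i+1,i}=-1$ for all $i<n$, with all other entries zero. Take $\xi_i=\epsilon^{1-i}$ for $i<n$ and $\xi_n=\epsilon^{1-n}/2$. For $M+\epsilon I$ we obtain $\Sigma_+=\epsilon$ and $\Sigma_-=\epsilon^{3-2n}/4$. ∎

The handicap takes account of all positive diagonal matrices $D$, whereas the analysis in [S] meets only a bounded range of them. The lower bound persists on such a range.

**Corollary 4.4.** *Let $0<\epsilon\le1/64$, let $A$ be a $P_0$-matrix with $\|A-L_m/2\|\le\epsilon$, and let $\hat A=D_0AD_0^{-1}$ for a positive diagonal $D_0$. Then there are $q$ and $(x,y)$ with*
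$$y=\hat Ax+q,\qquad\phi(1,x_i,y_i)=0,\qquad x_i,y_i\in[\epsilon^{1/2},\epsilon^{-1/2}]\quad\text{for all }i,$$
*such that the Jacobian $J$ of $x\mapsto(\phi(1,x_i,[\hat Ax+q]_i))_i$ at this point satisfies*
$$\|J^{-1}\|\ge\epsilon\{(64\epsilon)^{-m}-2\}.$$

*Proof:* Put $B=(I+\epsilon\hat A)^{-1}(\hat A+\epsilon I)$. The matrix
$$D_0^{-1}BD_0-A=\epsilon(I+\epsilon A)^{-1}(I-A^2)$$
has norm at most $3\epsilon$. So (i) of Theorem 4.3, applied with $4\epsilon$, gives $K(B)\ge(64\epsilon)^{-2m}$.

For positive diagonal $D$, put $\tilde D=(\epsilon I+D)(I+\epsilon D)^{-1}$. Its diagonal entries lie in $[\epsilon,1/\epsilon]$, and
$$B+D=(I+\epsilon\hat A)^{-1}(\hat A+\tilde D)(I+\epsilon D).$$
Hence the nonsingular matrix $B$ is a $P_0$-matrix. With $F=D^{1/2}(I+\epsilon D)^{-1}$, the same identity gives
$$D^{1/2}(B+D)^{-1}D^{1/2}=\epsilon D(I+\epsilon D)^{-1}+(1-\epsilon^2)F(\hat A+\tilde D)^{-1}F.$$
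The norm of this matrix is at most $1+\|(\hat A+\tilde D)^{-1}\|/(4\epsilon)$. By (ii) of Proposition 3.1 and compactness, some diagonal $\tilde D$ with diagonal entries in $[\epsilon,1/\epsilon]$ satisfies
$$\|(\hat A+\tilde D)^{-1}\|\ge2\epsilon\{(64\epsilon)^{-m}-2\}.$$

Take $x_i=\tilde d_i^{-1/2}$, $y_i=\tilde d_i^{1/2}$ and $q=y-\hat Ax$. Then $x_iy_i=1$, and $J=D_y(\hat A+\tilde D)$ with $D_y=\operatorname{diag}\{2x_i/(x_i+y_i)\}$. Since $\|D_y\|\le2$, the assertion follows. ∎

## 5 Concluding remarks

The handicap cannot in general be exchanged for a polynomial in $n$ and $1/\epsilon$ by perturbing and then rescaling the matrix. Even at the fixed distance $1/32$, every neighbor of $L_m/2$ has $K^*\ge4^m$. Thus the iteration bounds of [S], [KMNY91], [MVV26] and [ENV26] are exponential in $n$ for every neighbor to which they apply. The same holds within distance $1/64$ of the $P$-matrix $L_m/2+I/64$, so the phenomenon also occurs inside $P_*$. These results concern the handicap and the Newton matrices, and are not lower bounds on the time needed to solve the LCP.

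The worst-case exponent of $1/\epsilon$ is exactly $2\nu$ in terms of $\nu$, and it is exactly $n-1$ for $K_\epsilon$ on $\overline{\mathcal H}$. For general $P_0$-matrices we have not determined its coefficient in terms of $n$. Theorem 4.3 places it between $1$ and $2$ for $K_\epsilon$, and between $2/3$ and $2$ for $K^*_\epsilon$.

## References

[dKEN11] E. de Klerk and M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, *Mathematical Programming* 129 (2011).

[ENV26] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).

[FP66] M. Fiedler and V. Pták, Some generalizations of positive definiteness and monotonicity, *Numerische Mathematik* 9 (1966).

[HIY00] K. Hotta, M. Inaba and A. Yoshise, A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems, *Computational Optimization and Applications* 17 (2000).

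[KMNY91] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer (1991).

[MVV26] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

[S] The source paper, which extends the smoothing algorithm and complexity analysis of [HIY00] to $P_*(\kappa)$-LCP.
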